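# Spare Vehicles Times Spare Drivers: The Optimal Loss Exponent of Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how reliable a one-way car-sharing system with rebalancing drivers can be made when demand is random. In the fluid model of Smith, Pavone, Schwager, Frazzoli and Rus, two decoupled linear programs give the minimum fleet and the minimum staff, and there is no trade-off between them. We consider Poisson demand at scale $N$, positive travel times, and customers who wait at most $w$. Suppose there are $B$ spare vehicles and $\delta$ spare drivers, and let $m=\min(B,\delta)$. If $1\ll m\ll N$ and $m(m+Nw)\gg N$, the smallest rate of lost customers over all causal policies is $m\exp(-\Theta(m(B+Nw)/N))$. When $Nw\gg m$, which includes every fixed positive window, we find the exact constant in the exponent, with no nondegeneracy assumption. For impatient customers and scarce drivers, the exponent is of order $B\delta/N$: the two resources become substitutes, and their margins multiply. For a fixed positive window, any diverging margins drive the loss rate to zero.

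## I. Introduction

This paper determines the quality of service that a one-way car-sharing system can offer with a given fleet and staff. The system is the one introduced by Smith, Pavone, Schwager, Frazzoli and Rus [1]. Employed drivers move surplus vehicles to the stations that need them, and return by chauffeuring customers. For a fluid model, [1] computes the minimum numbers $V^*$ of vehicles and $R^*$ of drivers, and shows that one routing attains both. An operator facing random demand needs more than $V^*$ and $R^*$. The question is how many more, and of which kind. A stochastic model and customer time windows are both listed in [1] as open directions.

Our contribution is threefold. First, we prove a lower bound on the losses of every causal policy. Second, we construct policies that match its exponent: exactly when the window is not too short, and up to a constant factor otherwise, including when customers do not wait at all. Third, we show that the alignment of the two objectives found in [1] does not extend to the safety margins. A backlog of driver work can be stored by letting idle vehicles drift out of position, so spare vehicles multiply the value of spare drivers.

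The closest stochastic model is that of Zhang and Pavone [2]. They analyze static rebalancing through two closed Jackson networks and evaluate a closed-loop policy numerically. For systems with vehicles only, static policies are known to be optimal to first order [3], [4]; see [5] for fleet sizing and [6] for tight static guarantees. Banerjee, Kanoria and Qian [7] showed that feedback makes losses exponentially small, and found the optimal exponent for an assignment model with instantaneous trips. A later version of their work also treats travel times, with a constant fraction of the fleet spare and, to our knowledge, without a matching converse. We know of no earlier optimal exponent with travel times, even for vehicles alone.

We borrow several ideas. Optimizing over a resting point comes from [7], and using the overflow metric as a Lyapunov function comes from [8]. Workloads defined by dual prices, and periodic re-planning, are standard in heavy-traffic control [9], [10]. The new ingredients are a time-dependent dual certificate that accounts for all vehicles and drivers in transit, and a timetable that changes the flows without wasting the margins.

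Section II presents the model. Section III states the main theorem and proves the lower bound on losses. Section IV constructs the policies. Section V gives consequences and examples, and Section VI concludes.

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $N\lambda_e$ | arrival rate of customer class $e$ |
| $f_e$ | number of drivers who may ride with a class $e$ customer |
| $v_i,\ r_i,\ q_e$ | idle vehicles, idle drivers, waiting customers |
| $B,\ \delta$ | spare vehicles $V-V^*$, spare drivers $R-R^*$ |
| $Q$ | $Nw$, where $w$ is the time window |
| $m,\ S$ | $\min(B,\delta)$ and $B+Q$ |
| $\ell^*$ | minimum rate of lost customers |

## II. Modeling the Stochastic System

**Basic model:** There are $n\ge2$ stations, and travel from $i$ to $j\ne i$ takes time $T_{ij}>0$. Customers belong to finitely many classes. Class $e$ has an origin, a different destination, and the corresponding travel time $T_e$. The classes arrive as independent Poisson processes with rates $N\lambda_e>0$. A customer needs an idle vehicle at her origin, and is lost unless she departs within time $w\ge0$. She may also be turned away earlier.

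**Drivers:** There are $V$ vehicles and $R$ drivers. A rebalancing trip takes one vehicle and one driver between any two stations. A class $e$ customer departs with between $0$ and $f_e$ idle drivers, where $f_e\ge0$ is an integer. Splitting each origin–destination pair into classes with $f_e=1$ and $f_e=0$ gives the willingness fractions of [1]. Larger $f_e$ gives its variant with several drivers per trip.

**Policies:** A policy chooses the initial placement and all departures. It may use the entire past and may randomize. Its loss rate is
$$\ell=\limsup_{t\to\infty}t^{-1}\,\mathbb E[\text{customers lost by time }t],$$
and $\ell^*$ is the infimum of $\ell$ over all policies.

**Fluid requirements:** For a flow $x$, let $(\partial x)_i$ be inflow minus outflow at $i$. For a potential $\chi\in\mathbb R^n$, let $\nabla\chi$ equal $\chi_j-\chi_i$ on an arc or class from $i$ to $j$. Suppose customers are served at rates $a$, while vehicles accumulate at the stations at rates $h$, with $\sum_ih_i=0$. The rebalancing flow $\alpha$ and the flow $\beta$ of riding drivers must satisfy
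$$\alpha\ge0,\quad \partial\alpha=h-\partial a,\qquad 0\le\beta_e\le f_ea_e,\quad \partial\beta=\partial a-h. \tag{1}$$
As in [1], the two flows can be optimized separately. The minimum numbers of vehicles and drivers on the road are
$$\mathcal V(a,h)=\langle T,a\rangle+\min\langle T,\alpha\rangle,\qquad \mathcal R(a,h)=\min\langle T,\alpha\rangle+\min\langle T,\beta\rangle .$$
Put $V^*=N\mathcal V(\lambda,0)$, $R^*=N\mathcal R(\lambda,0)$ and $D=\partial\lambda$.

We assume the strict form of the feasibility condition of [1]:
$$-\sum_{i\in\mathcal X}D_i<\sum_{e\text{ leaving }\mathcal X}f_e\lambda_e\quad\text{for every nonempty proper set }\mathcal X\text{ of stations}. \tag{2}$$
By the cut criterion for feasible flows, (1) is then solvable near $(\lambda,0)$. At $(\lambda,0)$ it has a solution with $\alpha^\circ>0$ and with $0<\beta^\circ_e<f_e\lambda_e$ whenever $f_e>0$. The classes with $f_e>0$ connect the stations, since otherwise (2) would fail for a component or for its complement. Balanced stations ($D_i=0$) are allowed.

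Our problem is to find $\ell^*$ as $N\to\infty$. The network is fixed, while $V$, $R$ and $w$ may depend on $N$. We use the notation of Table I. The norm $|\cdot|$ is the maximum norm, and $x^\pm=\max(\pm x,0)$. Positive constants $c,C$ depend only on the network; $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$.

## III. Prices, the Loss Exponent, and the Lower Bound

### A. Prices

The duals of the two flow problems at $(\lambda,0)$ are
$$\max_{\chi:\ T+\nabla\chi\ge0}\langle\chi,D\rangle,\qquad \max_\phi\Big\{-\langle\phi,D\rangle-\sum_ef_e\lambda_e(T_e+\nabla_e\phi)^-\Big\}.$$
Below, $\chi$ and $\phi$ range over the maximizers, taken modulo constants. These sets are compact because (1) is solvable near $(\lambda,0)$. Define
$$p^V_e=T_e+\nabla_e\chi,\qquad \psi=\chi-\phi,\qquad p^R_e=\nabla_e\psi-f_e(T_e+\nabla_e\phi)^- .$$
Thus $p_e^V$ and $p_e^R$ are the marginal vehicle time and driver time needed by a class $e$ customer. We have $N\langle p^V,\lambda\rangle=V^*$ and $N\langle p^R,\lambda\rangle=R^*$. By linear programming sensitivity, for $|a|+|h|\le cN$,
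$$\begin{aligned}\mathcal V(N\lambda+a,h)&=V^*+\max_\chi\big(\langle p^V,a\rangle-\langle\chi,h\rangle\big),\\ \mathcal R(N\lambda+a,h)&=R^*+\max_{\chi,\phi}\big(\langle p^R,a\rangle-\langle\psi,h\rangle\big).\end{aligned}\tag{3}$$

Call $(0,p^V,B)$ a *vehicle price* and $(\psi,p^R,\delta)$ a *driver price*. Let $\mathcal D$ be the convex hull of all these triples, and write its elements as $\pi=(\psi,p,s)$. Note that $s\ge m$, and that $\psi$ and $p$ are bounded.

Work can be stored in the positions of idle vehicles and in the queues. These buffers form the set
$$Z=\Big\{(v,q):v\ge0,\ \sum_iv_i=B,\ 0\le q_e\le Q\lambda_e\Big\}.$$
The *room* at $z=(v,q)$ is $\max_{z'\in Z}\langle(\psi,p),z'-z\rangle$, that is,
$$\rho_z(\pi)=\sum_iv_i(\max\psi-\psi_i)+\sum_e\big[p_e^+(Q\lambda_e-q_e)+p_e^-q_e\big].\tag{4}$$
With $\sigma^2(p)=\sum_e\lambda_ep_e^2$, define
$$\boxed{\ \mathcal E=\max_{z\in Z}\ \inf_{\pi\in\mathcal D,\ p\ne0}\ \frac{2\,s\,\rho_z(\pi)}{N\sigma^2(p)}\ }\tag{5}$$
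The ratio is the classical overflow exponent of a Brownian motion with drift $-s$, variance $N\sigma^2$ and barrier $\rho_z$. The infimum is concave and upper semicontinuous in $z$, so the maximum is attained.

### B. Main result

**Theorem III.1 (Optimal loss exponent).** *Assume (2), and suppose that*
$$m\to\infty,\qquad m/N\to0,\qquad m(m+Q)/N\to\infty .$$

1. *We have $\log(m/\ell^*)=\Theta\big(m(B+Q)/N\big)$.*
2. *If in addition $Q/m\to\infty$, then $\log(m/\ell^*)=(1+o(1))\,\mathcal E$.*

For a fixed $w>0$, all the hypotheses reduce to $1\ll m\ll N$. The proof occupies the rest of this section and Section IV, where the hypotheses of the theorem remain in force.

Let $z_c$ be the center of $Z$, with $v_i=B/n$ and $q=Q\lambda/2$. Call $z$ *$\varepsilon$-interior* if $z\in(1-\varepsilon)Z+\varepsilon z_c$.

**Lemma III.2 (Size of the prices).**

1. *Every $\pi\in\mathcal D$ is a convex combination of one vehicle price and one driver price. Some $\pi\in\mathcal D$ has $s=m$ and $|p|\ge c$.*
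2. *If $z$ is $\varepsilon$-interior, then $\rho_z(\pi)\ge c\varepsilon Q|p|$ and $\rho_z(\pi)\ge c\varepsilon(S|p|-Cs)$.*
3. *If $Q/m\to\infty$, then $\mathcal E=\Theta(mS/N)$. Moreover, if the ratio in (5) is $O(mS/N)$ at an $\varepsilon$-interior $z$, then $|p|=\Theta(1)$, $s=\Theta(m)$ and $\rho_z(\pi)=\Theta(S)$.*

*Proof.* 1) The concave dual objective is constant on the convex set of maximizers $\phi$. Hence each term $f_e(T_e+\nabla_e\phi)^-$ is affine there, and the driver prices form a convex set. So do the vehicle prices.

We have $p^V\ne0$ because $V^*>0$. If $D\neq0$, then $p^R\ne0$ because $R^*>0$. If $D=0$, take $\phi=0$ and a small $\chi$ with some $\nabla_e\chi\ne0$.

2) Write $\operatorname{osc}\psi=\max\psi-\min\psi$. Since $T+\nabla\phi\ge-\nabla\psi$, a driver price satisfies $|p|\le C\operatorname{osc}\psi$. The weight of the vehicle price in $\pi$ is at most $s/B$. Hence $|p|\le C(\operatorname{osc}\psi+s/B)$ on $\mathcal D$. Now use
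$$\rho_z\ge\varepsilon\rho_{z_c}\ge c\varepsilon(B\operatorname{osc}\psi+Q|p|).$$

3) Part 1 gives $\mathcal E\le CmS/N$. Suppose that $s\rho_z=O(mS|p|^2)$. The first bound of part 2 gives $s=O(mS|p|/Q)=o(S|p|)$. The second then gives $\rho_z\ge c_\varepsilon S|p|$, so $m\le s=O(m|p|)$. The three estimates follow. They show that the ratio is also at least of order $mS/N$, which bounds $\mathcal E$ from below. ∎

### C. A lower bound for every policy

Order $N$ vehicles are in transit at any time, whereas the buffers may be far smaller. We must rule out storing work in this pipeline. The next lemma does so by letting the dual potentials act as time shifts. Let $A(\tau)$ be the vector of arrival counts in $(0,\tau]$.

**Lemma III.3 (Storage inequality).** *Fix $N$ and a policy with loss rate $\ell$. There is $\bar z\in Z$ with the following property. Let $\Omega$ be an event of positive probability determined by $A(\tau)$. Put $\hat A=\mathbb E[A(\tau)\mid\Omega]$, and suppose $\hat A\le(1+\gamma)N\lambda\tau$ with $0\le\gamma\le1$. Then for all $\pi\in\mathcal D$ and $L\ge C$,*
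$$\langle p,\hat A-N\lambda\tau\rangle\le s(\tau+L+C)+\rho_{\bar z}(\pi)+CQ\Big(\gamma+\frac1L\Big)+\frac{C(\tau+L)\,\ell}{\mathbb P(\Omega)} .\tag{6}$$

*Proof.* **A pathwise identity.** First take a driver price, normalized so that $\max\psi=0$. Let $\eta:\mathbb R\to[0,1]$ be nonincreasing, and let $F'=\eta$. Put
$$G_j(t)=F(t+\chi_j)-F(t+\phi_j).$$
Since $\chi_j\le\phi_j$, we have $G_j'\ge0$.

At time $t$, consider a vehicle or driver that is next idle at station $j$ at time $t'\ge t$. Give a vehicle the value $G_j(t')$ and a driver the value $F(t'+\phi_j)$. Let $\Phi(t)$ be the total value. It changes only as follows.

- An idle vehicle at $i$ gains value at rate $G_i'(t)$, and an idle driver at rate $\eta(t+\phi_i)$.
- A rebalancing trip from $i$ to $j$ adds $F(t+T_{ij}+\chi_j)-F(t+\chi_i)$. This lies between $0$ and $T_{ij}+\chi_j-\chi_i\ge0$.
- A class $e$ trip from $i$ to $j$ with $k$ drivers adds $g_e(t)+k\Delta_e^++(f_e-k)\Delta_e^-$, where
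$$\Delta_e=F(t+T_e+\phi_j)-F(t+\phi_i),\qquad g_e(t)=G_j(t+T_e)-G_i(t)-f_e\Delta_e^- .$$
Here $\Delta_e$ lies between $0$ and $T_e+\nabla_e\phi$.

Let $M_e$ count the served customers of class $e$. Then
$$\Phi(t_1)-\Phi(0)=\int_0^{t_1}\sum_iv_iG_i'\,dt+\sum_e\int_0^{t_1}g_e\,dM_e+\Xi_\eta .\tag{7}$$
The *waste* $\Xi_\eta$ collects the contributions of idle drivers, of rebalancing trips, and the terms $k\Delta_e^++(f_e-k)\Delta_e^-$. It satisfies $0\le\Xi_\eta\le\Xi_1$, where $\Xi_1$ is the waste for $\eta\equiv1$.

For $\eta\equiv1$ we have $G_i'=0$ and $g_e=p_e$, and $\Phi(t)-Rt$ is bounded in $t$. Hence the long-run mean rate of $\Xi_1$ is at most
$$R-N\langle p,\lambda\rangle+C\ell=\delta+C\ell .$$

For a vehicle price, give each vehicle the value $F(t'+\chi_j)$, ignore the drivers, and count idle vehicles as waste. Then (7) holds without its first integral, with $g_e(t)=F(t+T_e+\chi_j)-F(t+\chi_i)$. The long-run mean rate of $\Xi_1$ is now at most $B+C\ell$.

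**Choice of $\eta$.** Let $C_0$ bound $\max T+|\chi|+|\phi|$. Let $\eta$ equal $1$ up to time $\tau+C_0$, and then decrease linearly to $0$ over a time $L\ge2C_0$. Put $F(t)=-\int_t^\infty\eta$ and $t_1=\tau+L+2C_0$. Then $\Phi(t_1)=0$ and $g_e(t_1)=0$. For a driver price, $\int_0^{t_1}G_i'=-\psi_i$. For either kind of price,
$$g_e=p_e\ \text{ on }[0,\tau],\qquad g_e'=-p_e/L\ \text{ on }[\tau+2C_0,\tau+L],\qquad |g_e'|\le C/L .\tag{8}$$

**Averaging.** Move the time origin, together with $\Omega$, to a uniformly random point of $[0,H]$. Let $H\to\infty$ along a sequence on which the time averages of $\mathbb Ev$ and $\mathbb Eq$ converge, to $\bar v$ and $\bar q$. Bars denote unconditional means and hats denote means given $\Omega$. The following inequalities hold up to errors that vanish as $H\to\infty$.

The event $\Omega$ is independent of the past, so $\hat\Phi(0)=\bar\Phi(0)$ and $\hat q(0)=\bar q(0)$. Subtract the two means of (7), and use $\hat v\ge0$ and $\hat\Xi_\eta\ge0$. This gives
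$$\sum_e\int_0^{t_1} g_e\,d(\hat M_e-\bar M_e)\le\sum_i\bar v_i(\max\psi-\psi_i)+(s+C\ell)t_1 .\tag{9}$$
By Lemma III.2(1), both (8) and (9) extend to every $\pi\in\mathcal D$ by taking a convex combination.

Now write $M_e=A_e-\text{lost}_e-q_e$. The arrivals contribute $\langle p,\hat A-N\lambda\tau\rangle$ to the left side of (9). The losses contribute at most $Ct_1\ell/\mathbb P(\Omega)$ in absolute value. After integration by parts, the queues contribute $\sum_e\int g_e'(\hat q_e-\bar q_e)\,dt$.

Every waiting customer arrived within the last $w$ time units. Given $\Omega$, the mean arrival intensity is $\hat A/\tau$ on $(0,\tau]$ and $N\lambda$ elsewhere. Hence $0\le\hat q\le(1+\gamma)Q\lambda$, and likewise $0\le\bar q\le Q\lambda$. By (8), the queue contribution is at least
$$-\sum_e\big[p_e^+(Q\lambda_e-\bar q_e)+p_e^-\bar q_e\big]-CQ(\gamma+1/L).$$

Finally, the waste bound for a vehicle price gives $\sum_i\bar v_i\le B+C\ell$. Choose $v\ge0$ with sum $B$ and $v_i\ge\bar v_i-C\ell$. Then $\bar z=(v,\bar q)$ satisfies (6). ∎

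**Proposition III.4 (Lower bound on losses).** *We have $\log(m/\ell^*)\le CmS/N$. If $Q/m\to\infty$, then $\log(m/\ell^*)\le(1+o(1))\mathcal E$.*

*Proof.* Take $\pi$ with $|p|=\Theta(1)$ and $s=\Theta(m)$, and take $\tau=\Theta(S/m)$. Put $\xi_e=2s\lambda_ep_e/\sigma^2(p)$, so that $\langle p,\xi\rangle=2s$. Let $\Omega$ be the event
$$|A(\tau)-(N\lambda+\xi)\tau|\le\sqrt{N\tau}.$$
Since $mS/N\to\infty$, we have $\sqrt{N\tau}=o(S)$. Since $m=o(N)$, we may take $\gamma=o(1)$, and Stirling's formula gives
$$-\log\mathbb P(\Omega)\le(1+o(1))\,\tau\sum_e\frac{\xi_e^2}{2N\lambda_e}=(1+o(1))\frac{2s^2\tau}{N\sigma^2(p)} .\tag{10}$$
Inequality (6) becomes
$$s\tau\le s(L+C)+\rho_{\bar z}(\pi)+CQ/L+o(S)+C(\tau+L)\ell/\mathbb P(\Omega).\tag{11}$$

For the first claim, take $\pi$ from Lemma III.2(1), a constant $L$, and $\tau=C'S/m$ with $C'$ large. Then (11) gives $\ell\ge cm\,\mathbb P(\Omega)$, and (10) finishes the argument.

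For the second claim, fix $\varepsilon<1/2$ and put $z=(1-\varepsilon)\bar z+\varepsilon z_c$. Then $\rho_{\bar z}\le(1+2\varepsilon)\rho_z$. Choose $\pi$ whose ratio in (5) at $z$ is at most $\mathcal E+1$; Lemma III.2(3) applies to it. Take
$$L=\sqrt{S/m},\qquad \tau=(1+3\varepsilon)\rho_z(\pi)/s .$$
Then (11) gives $\ell\ge c_\varepsilon m\,\mathbb P(\Omega)$, and (10) gives $-\log\mathbb P(\Omega)\le(1+3\varepsilon+o(1))\mathcal E$. Let $\varepsilon\to0$. ∎

## IV. Optimal Rebalancing

### A. Timetables

A *timetable* lists rebalancing trips and customer *slots*. Each slot has a class, a time, and a number of drivers. Period $k$ is the interval $(kL,(k+1)L]$. Let $b(t)$ be the $L$-periodic trapezoid that rises from $0$ to $1$ during the first $\varepsilon L$ time units of each period and falls back during the last $\varepsilon L$. Its integral over a period is $(1-\varepsilon)L$.

Set aside a reserve of $v_i^0\ge0$ vehicles at each station, and suppose that $V_0:=V-\sum_iv_i^0\ge V^*+\varepsilon m$. Call a command $(h,a)$ *admissible* if
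$$|h|+|a|\le K_0m,\qquad\mathcal V(N\lambda+a,h)\le V_0-\varepsilon m,\qquad \mathcal R(N\lambda+a,h)\le R-\varepsilon m .$$

**Lemma IV.1 (Timetables).** *Fix $\varepsilon\le1/4$ and $K_0\ge1$. Let $L\ge L_0(\varepsilon,K_0)$ and let $N$ be large. Suppose an admissible command $(h_k,a_k)$ is given at the start of each period $k$. There are an initial placement and a timetable, determined period by period, with these properties.*

1. *In period $k$, slots occur at rates $N\lambda+b(t)a_k$, with cumulative rounding error less than one.*
2. *If every slot is used, then station $i$ has at least $c_\varepsilon m$ idle drivers and $v_i^0+x_i(t)+c_\varepsilon m$ idle vehicles at time $t$. Here $x(0)=0$ and $\dot x=b(t)h_k$ in period $k$.*

*Proof.* Let $\gamma=c\varepsilon m$ with $c$ small. For an admissible command, take optimal flows in (1) for $((N-\gamma)\lambda+a,h)$, and add $\gamma(\alpha^\circ,\beta^\circ)$. Let $X(h,a)$ consist of the resulting flows together with the customer flow $N\lambda+a$.

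These flows solve (1) for $(N\lambda+a,h)$. They have slack at least $c_\varepsilon m$ in every inequality, except for those of classes with $f_e=0$. By (3), they keep at most $V_0-\varepsilon m/2$ vehicles and $R-\varepsilon m/2$ drivers on the road. Optimal solution sets of a linear program are Lipschitz in its right-hand side [11]. We may therefore arrange that $|X(h,a)-X(0,0)|\le CK_0m$.

In period $k$, put
$$X(t)=(1-b(t))X(0,0)+b(t)X(h_k,a_k).$$
This function is continuous across periods, with Lipschitz constant $\Lambda=CK_0m/(\varepsilon L)$. Let $I_i^V(t)$ be the sum, over arcs and classes entering $i$, of travel time multiplied by the vehicle flow in $X(t)$. Define $I_i^R(t)$ in the same way for drivers. Set
$$P_i^V=I_i^V+\frac1n\Big(V_0-\sum_jI_j^V\Big),\qquad P_i^R=I_i^R+\frac1n\Big(R-\sum_jI_j^R\Big).$$

The vectors $\dot P^V$ and $\dot P^R$ have zero sum and size $O(\Lambda)$. Add correction flows $\alpha',\beta'$ of size $O(\Lambda)$ with
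$$\partial\alpha'=\dot P^V,\qquad\partial\beta'=\dot P^R-\dot P^V,$$
where $\beta'$ is supported on the classes with $f_e>0$. This is possible because those classes connect the stations. For $L\ge L_0$, the corrections fit within the slack.

Initially place $v_i^0+P_i^V(0)$ vehicles and $P_i^R(0)$ drivers at $i$. At time $t$, the numbers at or heading to $i$ are then exactly $v_i^0+P_i^V(t)+x_i(t)$ and $P_i^R(t)$. The numbers heading to $i$ are at most $I_i^V(t)+C\Lambda$ and $I_i^R(t)+C\Lambda$. Subtracting proves part 2 for the fluid flows.

To round, schedule a trip or slot whenever its cumulative flow reaches an integer. Let a class $e$ slot carry the increase in the integer part of the cumulative $\beta_e$ since the previous slot. This increase is at most $f_e$. Rounding the flows and the placement changes each stock by $O(1)=o(m)$. ∎

We run timetables on a *clock* that is sometimes stopped. This only increases the stocks in part 2, because trips under way then finish earlier in clock time. Some customers, called *strays*, will drive themselves outside the timetable.

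We also use an elementary bound. Suppose $W_0=0$ and $W_{k+1}\le(W_k+J_k-d)^+$, with $J_k$ independent of $W_k$. Then
$$\mathbb Ee^{\mu(J_k-d)}\le\tfrac12\ \text{ for all }k\quad\Longrightarrow\quad\mathbb Ee^{\mu W_k}\le2\ \text{ for all }k.\tag{12}$$
This follows by induction from $e^{\mu x^+}\le1+e^{\mu x}$.

### B. Customers who wait

**Proposition IV.2 (Attaining the exponent).** *If $Q/m\to\infty$, then $\log(m/\ell^*)\ge(1-o(1))\mathcal E$.*

The policy serves each period's excess demand in the next period. Whatever the margins cannot handle is absorbed by the smallest possible fraction of the buffers.

*Proof.* Note that $wm=Qm/N\to\infty$. Fix a small $\varepsilon$. We will choose a large $C_1$, then a small $\zeta$, and then a large $K$. The constants $C_\varepsilon$ do not depend on these choices. Put
$$\theta=\zeta Q,\qquad L=\frac{\theta}{Km},\qquad\mu=(1-8\varepsilon)\mathcal E .$$
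Then $L\to\infty$, $w\le L$ and $\theta=o(NL)$.

**Buffers.** Choose an $\varepsilon$-interior point $z^*=(v^*,q^*)$ at which the infimum in (5) is at least $(1-\varepsilon)\mathcal E$. Let $\kappa=1-\varepsilon$ if $B^2\ge mQ$, and $\kappa=\varepsilon$ otherwise. Use the reserve $v^0=\kappa v^*$.

The *state* is a pair $(x,y)$. Here $x$ is the displacement of Lemma IV.1 plus the displacement caused by strays, and $y=q-q^*$. We record $q$ net of the fractional part of the cumulative slot count, so that the bookkeeping below is exact. Let $\Gamma$ be the gauge of
$$Z_0=\Big\{(x,y):\sum_ix_i=0,\ x\ge-\kappa v^*,\ 0\le q^*+y\le Q\lambda\Big\}.$$
Thus $\Gamma(x,y)=\max(\Gamma(x,0),\Gamma(0,y))$, and
$$c\Big(\frac{|x|}B+\frac{|y|}Q\Big)\le\Gamma(x,y)\le C_\varepsilon\Big(\frac{|x|}B+\frac{|y|}Q\Big).$$
The support function $\rho^0(\pi)$ of $Z_0$ is (4) at $z^*$, with the first sum multiplied by $\kappa$.

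**Absorbing excess demand.** Let
$$U=\{(h,a):\langle p,a\rangle-\langle\psi,h\rangle\le s\ \text{ for all }\pi\in\mathcal D\}.$$
This convex set contains a ball of radius $cm$ about zero. For $|\xi|\le\theta$, define
$$Y(\xi)=\sup_{\pi\in\mathcal D,\ p\neq0}\frac{\big(\langle p,\xi\rangle-(1-5\varepsilon)Ls\big)^+}{\rho^0(\pi)} .$$
We claim that, for large $N$,
$$Y(\xi)\le C_\varepsilon\frac\theta S,\qquad \mu Y(\xi)\le(1-\varepsilon)\frac{\|\xi\|^2}{2NL},\qquad\text{where }\|\xi\|^2=\sum_e\frac{\xi_e^2}{\lambda_e}.\tag{13}$$

Only prices with a positive numerator matter, and these satisfy $m\le s\le CKm|p|$. Hence $|p|\ge c/K$ and $s=o(S|p|)$. Lemma III.2(2) gives $\rho^0\ge\varepsilon\rho_{z^*}\ge c_\varepsilon S|p|$, which proves the first bound.

These prices also satisfy $\rho^0\ge(1-\varepsilon)\rho_{z^*}$. This is immediate if $\kappa=1-\varepsilon$. Otherwise $B=o(Q)$, and the first sum in (4) is negligible against the second. Therefore $\rho^0\ge(1-\varepsilon)^2\mathcal EN\sigma^2/(2s)$. By Cauchy–Schwarz, and maximizing over $s/\sigma$,
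$$\frac{2s\big(\langle p,\xi\rangle-(1-5\varepsilon)Ls\big)}{N\sigma^2}\le\frac{\|\xi\|^2}{2(1-5\varepsilon)NL}.$$
The second bound in (13) follows.

Apply the minimax theorem to the compact convex sets $Y(\xi)Z_0$ and $\mathcal D$. It gives a point $\omega^\xi=(x^\xi,y^\xi)$ with
$$\Gamma(\omega^\xi)\le Y(\xi),\qquad (x^\xi,\ \xi-y^\xi)\in(1-5\varepsilon)LU .\tag{14}$$
Finally, put $d=c\varepsilon mL/S$. Choose $c$ so small that $(\pm x,\pm y)\in\varepsilon LU$ whenever $\Gamma(x,y)\le d$.

**The policy.** Waiting customers take the slots of their class in order of arrival. Each period $k$ has a *target* $\omega_k$. Its command is the one that would bring the state to $\omega_k$ if arrivals equaled their means.

Each period begins a new *segment*. A segment *fails* when, for some class, the number of arrivals since its start differs from its mean by more than $\theta$. At a failure we release all waiting customers and begin a new segment with a *refill*. In a refill, the clock stops for time $w$. Class $e$ arrivals join the queue during the last $q_e^*/(N\lambda_e)$ time units of the refill, and earlier arrivals are released. The period then continues.

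Each failure releases at most $CQ$ customers, counting those of its refill. Those of the $\nu$-th failure in period $k$ leave at once as strays if
$$C_1\nu Q/S\le\min\{\varepsilon,\ 1-4\varepsilon-\Gamma(\omega_k)\},\tag{15}$$
and are lost otherwise.

Let $\nu_k$ be the number of failures in period $k$. If $\nu_k=0$, let $\xi_k$ be the period's arrival vector minus $N\lambda L$. At the end of the period, define $\omega'$ as follows.

- If $\nu_k=0$ and $\Gamma(\omega_k)+Y(\xi_k)\le1-4\varepsilon$, put $\omega'=\omega_k+\omega^{\xi_k}$.
- If $\nu_k>0$, let $\omega'$ be the actual state.
- Otherwise, release the queue and refill, repeating after any failure. All customers so released are lost. Let $\omega'$ be the resulting state.

The next target is $\omega_{k+1}=(1-d/\Gamma(\omega'))^+\omega'$, or zero if $\omega'=0$. The system starts with a refill of the third kind.

**The policy can be executed.** We verify the following facts by induction, together with the bound $\Gamma(\omega_k)\le1-4\varepsilon$.

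*Commands.* By (13) and (14), the total displacement and total extra service in a period form a vector in $(1-4\varepsilon)LU$. Their sizes are at most $C_\varepsilon B\theta/S$ and $C_\varepsilon\theta$, respectively. Dividing by $(1-\varepsilon)L$ gives a command $(h,a)\in(1-3\varepsilon)U$ of size $O(m)$, with $|h|=o(B)$.

By (3), this command needs at most $R^*+(1-3\varepsilon)\delta$ drivers. If $\kappa=\varepsilon$, it needs at most $V^*+(1-3\varepsilon)B+o(B)$ vehicles. If $\kappa=1-\varepsilon$, it needs $V^*+O(m)=V^*+o(B)$ vehicles. Since $V_0=V^*+(1-\kappa)B$, the command is admissible in both cases.

*Queues.* Before a failure, $y$ stays within $C_\varepsilon\theta$ of the $y$-part of $\omega_k$. After a refill, it stays within $C_\varepsilon\theta$ of zero for the rest of the segment. For small $\zeta$, we therefore have $\Gamma(0,y)\le\varepsilon$ after a refill, and
$$\varepsilon^2Q\lambda_e\le q_e\le(1-\varepsilon^2)Q\lambda_e$$
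whenever the clock runs. The upper bound also holds during refills. In particular, every slot finds a customer.

Suppose a customer had waited for time $w$. Her wait would meet at most two segments, so at least $Q\lambda_e-4(\theta+1)$ later arrivals would be queued behind her. This contradicts the upper bound for small $\zeta$. Hence no waiting customer's window expires.

*Vehicles.* If any stray is served, (15) gives $S\le2B$. Thus, for large $C_1$, the strays of $\nu$ failures raise $\Gamma(x,0)$ by at most $C_1\nu Q/S$. By (15), a period has at most $C\varepsilon B/C_1$ strays.

The target leaves a reserve of at least $4\varepsilon\kappa v_i^*\ge4\varepsilon^3B/n$ at station $i$. Two things can reduce it. One is the displacement not yet carried out, which is at most $C_\varepsilon\zeta B$. The other is the strays of the current and previous periods; all earlier strays have arrived, since $L\ge\max T$. For large $C_1$ and small $\zeta$, the reserve covers both. By Lemma IV.1, vehicles and drivers are always available.

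In all three update cases, it follows that $\Gamma(\omega')\le1-4\varepsilon$. This completes the induction.

**Losses.** Put $J_k=Y(\xi_k)$ if $\nu_k=0$, and $J_k=C_1\nu_kQ/S$ otherwise. The pair $(J_k,\nu_k)$ depends only on arrivals after period $k$ starts, so it is independent of the past. We have
$$\Gamma(\omega')\le\max\{\Gamma(\omega_k)+J_k,\ \varepsilon\}.$$
Hence $W_k=(\Gamma(\omega_k)-\varepsilon)^+$ satisfies $W_0=0$ and $W_{k+1}\le(W_k+J_k-d)^+$.

A segment lasts at most $2L$. By the exponential maximal inequality, it fails with probability at most
$$Ce^{-c\theta^2/(NL)}=Ce^{-c\zeta Kwm}.$$
On the other hand, $\mu Q/S\le Cwm$. For large $K$, therefore,
$$\mathbb E\Big[(1+\nu_k)\exp\Big(\frac{\mu C_1\nu_kQ}{\varepsilon S}\Big)\Big]\le2 .\tag{16}$$
By Stirling's formula and $\theta=o(NL)$, each value of $\xi_k$ with $|\xi_k|\le\theta$ has probability at most
$$\exp\Big(-(1-\varepsilon/2)\frac{\|\xi_k\|^2}{2NL}\Big)\prod_e\frac C{\sqrt{NL}} .$$
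Summing with (13) gives $\mathbb E[e^{\mu J_k};\nu_k=0]\le C_\varepsilon$. Together with (16), this yields $\mathbb E[(1+\nu_k)e^{\mu J_k}]\le C_\varepsilon$. Since $\mu d=\Theta(wm)\to\infty$, the bound (12) applies.

Customers are lost in period $k$, or in a refill at its end, only if
$$W_k+J_k>1-5\varepsilon\qquad\text{or}\qquad C_1\nu_kQ/S>\varepsilon .$$
The conditional mean loss is then at most $CQ(1+\nu_k)$. By Markov's inequality, (12) and (16), the mean loss per period is at most $C_\varepsilon Qe^{-(1-5\varepsilon)\mu}$. Each period lasts at least $L$, and $Q/L=Km/\zeta$. Hence
$$\ell\le O(m)\,e^{-(1-13\varepsilon)\mathcal E}.$$
Let $\varepsilon\to0$. ∎

### C. Customers who do not wait

When there is no queue to absorb fluctuations, we let customers take their slots early.

**Proposition IV.3 (Zero waiting).** *If $m^2/N\to\infty$, there is a policy under which nobody waits and $\ell\le Cm\,e^{-cmB/N}$.*

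*Proof.* Apply Lemma IV.1 with $\varepsilon=1/4$, $K_0=1$, $v_i^0=B/(2n)$ and a constant $L\ge\max T$. By (3), commands $(h,0)$ with $|h|\le cm$ are admissible. So for a small constant $c_1\le1/(16n)$, one period can carry out any displacement of size at most $d=c_1m$. For a small constant $\zeta$, put
$$w_0=\zeta m/N,\qquad \theta=\tfrac14\zeta m\min_e\lambda_e .$$

Define segments and failures as before, using this $\theta$. Every segment now begins by stopping the clock for time $w_0$. An arriving customer takes the earliest unused slot of her class in the current period, provided it is due within $2w_0$ of the clock time. She leaves at once, with that slot's drivers. If there is no such slot, she is released.

*No slot comes due unused.* Suppose the first one to do so has class $e$ and clock time $t$.

First assume that a class $e$ customer was released earlier in the segment, most recently at clock time $t_0$. At that moment, all slots of the period up to $t_0+2w_0$ were taken. Since then, at least $N\lambda_e(t-t_0)-2(\theta+1)$ customers have arrived, and all took slots in $(t_0+2w_0,t)$. That interval holds at most $N\lambda_e(t-t_0-2w_0)+1$ slots. This contradicts $N\lambda_ew_0\ge4\theta\to\infty$.

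If no such customer was released, let $t_0$ be the clock time at the start of the segment. Then at least $N\lambda_e(t-t_0+w_0)-\theta-1$ customers took slots in $[t_0,t)$, which is again impossible.

*Few customers are released.* If a segment covers clock times $[t_0,t_1]$, its own arrivals fill all the slots in $(t_0+2w_0,t_1]$. It therefore releases at most $3N\lambda_ew_0+\theta+2$ customers of class $e$, and at most $C_2\zeta m$ in total.

At any time, at most $C\zeta m$ slots have been used early. For small $\zeta$, the $c_\varepsilon m$ idle vehicles and drivers of Lemma IV.1 cover these early departures. Choose $\zeta$ so that also $C_2\zeta m\le d/2$.

*Displacement.* Let $x_k$ be the target displacement of period $k$, with $x_0=0$. Customers released in its $j$-th segment become strays if
$$|x_k|+C_2\zeta mj\le B/(8n),$$
and are lost otherwise. To obtain $x_{k+1}$, add the strays' displacement to $x_k$ and shrink the result toward zero by $d$ in norm.

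Then $|x_k|\le B/(8n)$. The reserve $B/(2n)$ covers $|x_k|$, the pending displacement $d$, and the strays of two periods. Thus the policy can be executed. Moreover, $W_k=|x_k|$ satisfies the recursion in (12), with $J_k=C_2\zeta m(1+\nu_k)$.

A segment fails with probability at most $Ce^{-c\zeta^2m^2/N}$. Hence, for $\mu=c_2m/N$ with $c_2$ small,
$$\mathbb E[(1+\nu_k)e^{\mu J_k}]\le2e^{\mu d/2}.$$
Since $\mu d\to\infty$, the bound (12) applies. The mean loss per period is at most
$$\mathbb E\big[J_k;\ W_k+J_k>B/(8n)\big]\le Cm\,e^{\mu(d/2-B/(8n))}\le Cm\,e^{-\mu B/(16n)}.\qquad∎$$

*Proof of Theorem III.1.* Part 2 combines Propositions III.4 and IV.2. For part 1, Proposition III.4 gives the upper bound on $\log(m/\ell^*)$. For the lower bound, pass to a subsequence on which either $Q/m\to\infty$ or $Q=O(m)$. In the first case, use part 2 and Lemma III.2(3). In the second, $m^2/N\to\infty$ and $S=O(B)$, so Proposition IV.3 applies. ∎

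**Remark IV.4 (Autonomous vehicles).** Suppose that vehicles rebalance themselves. Delete the drivers, the flow $\beta$, the driver prices and condition (2) from the arguments above, and put $m=B$. The same proofs give Theorem III.1 for this system. Since $p^V\ge0$, the best resting point has $q=0$, and
$$\mathcal E=\frac{2wB\,\mathcal V(\lambda,0)}{\max_\chi\sigma^2(p^V)} .$$

## V. Consequences and Examples

For a fixed $w>0$, Theorem III.1 gives $\ell^*\le me^{-cwm}$. Although order $N$ customers arrive per unit time, any diverging margins make the number lost per unit time tend to zero.

For $w=0$ and $\sqrt N\ll\delta\ll N$, with $B\ge\delta$, the exponent is $\Theta(B\delta/N)$. The next result gives the constant in this product law when the window is short but not negligible.

**Corollary V.1 (Product law).** *In the setting of Theorem III.1(2), suppose that $\delta=o(B)$ and that the driver price $(\psi,p^R,\delta)$ is unique. Then*
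$$\log\frac\delta{\ell^*}\sim\frac{2\delta\,\big(B\operatorname{osc}\psi+Q\sum_e\lambda_e|p_e^R|\big)}{N\sigma^2(p^R)} .$$
*In particular, if $Q=o(B)$, then*
$$\log\frac\delta{\ell^*}\sim\frac{2\operatorname{osc}\psi}{\sigma^2(p^R)}\cdot\frac{(V-V^*)(R-R^*)}N .$$

*Proof.* The expression in parentheses is the maximum room of the driver price over $Z$. This bounds $\mathcal E$ from above. For the converse, take an $\varepsilon$-interior $z$ at which this room is at least $1-\varepsilon$ times its maximum. By Lemma III.2(3), a price that nearly minimizes the ratio at $z$ has $s=O(\delta)$. Its vehicle weight is therefore $O(\delta/B)=o(1)$, and its ratio is at least $1-o(1)$ times that of the driver price. Let $\varepsilon\to0$. ∎

**Two stations:** Let both travel times be $T$. Let the rates be $\lambda_1$ from station 1 to station 2 and $\lambda_2<\lambda_1$ in the other direction, with $f_1=f_2=1$. Then
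$$p^V=(2T,0),\qquad p^R=(2T,-2T),\qquad\psi_2-\psi_1=2T .$$
One resting point is best for every price: all spare vehicles at station 1, with $q_1=0$ and $q_2=Q\lambda_2$. Formula (5) becomes
$$\mathcal E=\min_{0\le u\le1}\frac{\big((1-u)B+u\delta\big)\big(uB+Q(\lambda_1+u\lambda_2)\big)}{NT(\lambda_1+u^2\lambda_2)} .$$
If $B\ll Q$, then $\mathcal E\sim w\min(B,\delta)/T$. Only the scarcer resource matters, as in the fluid model. If $\delta\ll Q\ll B$, then $\mathcal E\sim B\delta/(NT(\lambda_1+\lambda_2))$. Doubling the spare vehicles now does as much as doubling the spare drivers.

Substitution has a limit. The next result shows that the hypothesis $m(m+Q)/N\to\infty$ cannot be weakened to $m(B+Q)/N\to\infty$.

**Proposition V.2 (A square-root barrier for drivers).** *There is a network satisfying (2) such that, for $w=0$, $\delta\ge0$ and every $V$, we have $\ell^*\ge c\sqrt N-C\delta$.*

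*Proof.* Take four stations, with $T_{34}=T_{43}=2$ and all other travel times equal to $1$. The classes $3\to1$, $1\to2$, $3\to4$ and $4\to2$ have $\lambda_e=2$ and $f_e=1$. The classes $1\to3$, $4\to3$ and $2\to4$ have $\lambda_e=1$ and $f_e=0$. Then $D=(-1,3,-2,0)$, and (2) holds by inspection.

Take $\alpha_{21}=1$, $\alpha_{23}=2$, and $\beta=(1,2,1,1)$ on the first four classes. Complementary slackness shows that
$$\chi=(0,1,0,0),\qquad\phi=(-1,-3,0,-2)$$
are optimal.

Consider the waste $\Xi_1$ in (7), whose long-run mean rate is at most $\delta+C\ell$. It includes all idle driver time. It also includes at least one unit for each rebalancing trip out of station 1, and for each $1\to2$ customer served without a driver.

Let $H$ be $r_1(t)$ plus the number of drivers who reach station 1 during $(t,t+1]$. All trips take at least one time unit, so $H$ is known at time $t$. The number $A$ of $1\to2$ requests in this interval is Poisson with mean $2N$ and is independent of $H$. Hence $\mathbb E|H-A|\ge c\sqrt N$.

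Drivers leave station 1 only with these customers or on rebalancing trips. Thus $|H-A|$ is at most $r_1(t+1)$ plus the numbers of lost requests, unaccompanied requests and rebalancing departures in the interval. Averaging over $t$ gives $c\sqrt N\le C(\delta+\ell)$. ∎

## VI. Conclusions

We determined the optimal loss exponent of a mobility-on-demand system with random demand, travel times, time windows and rebalancing drivers. The fluid programs of [1] fix the first-order requirements, and their dual prices fix the exponent. Spare drivers clear a backlog of work, while spare vehicles and customer patience store it.

Our results are asymptotic, for a fixed network with known stationary demand and deterministic travel times. When $Nw=O(m)$, and in particular when $w=0$, we obtain the order of the exponent but not its constant. Finding that constant remains open, as does extending (5) to random travel times and periodic demand.
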